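# Regret Bounds for Two-Point Bandit Feedback without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Dekel and Xiao (2010) showed that two function values per round suffice for gradient descent to attain the full information regret rates in the horizon. Their proof, and every later proof known to us, passes through a smoothed loss whose gradient is identified by Stokes' theorem. We prove their theorem without smoothing, for the same algorithm, assumptions and constants. The argument pairs the random direction with its mirror image and applies the definition of strong convexity twice along one line. Their high probability bound follows from the same calculation. A second short argument recovers the optimal dependence on the dimension without concentration of measure on the sphere.

## 1 Introduction

Online convex optimization with two-point feedback is a game of $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^d$. Round $t$ starts with an adversary fixing a hidden convex loss $\ell_t$. The adversary is *adaptive*, so this choice may depend on all earlier rounds. The player then names two points $y_{t,1},y_{t,2}\in\mathcal K$, learns their losses, and pays the average. The *regret* against a point $x\in\mathcal K$ is

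$$R_T(x)=\sum_{t=1}^T\left(\frac{\ell_t(y_{t,1})+\ell_t(y_{t,2})}{2}-\ell_t(x)\right).$$

Agarwal et al. (2010) introduced this game. Their main result, Theorem 3 of their paper, bounds the expected regret of gradient descent with a finite difference in a random direction. It yields $O(\sqrt T)$ regret for convex Lipschitz losses and $O(\log T)$ regret for strongly convex ones. The losses need not be differentiable, and this is the difficulty: Taylor's theorem cannot relate the finite difference to a gradient.

The established remedy is due to Flaxman et al. (2005) and has four steps:

1. Define a surrogate $\hat\ell_t$ by averaging $\ell_t$ over a small ball.
2. Show that $\hat\ell_t$ is differentiable and that its gradient is the mean of the estimator, using Stokes' theorem and the ratio of the ball's volume to its surface area.
3. Check that $\hat\ell_t$ inherits strong convexity.
4. Convert regret on $\hat\ell_t$ back into regret on $\ell_t$.

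For nonsmooth losses, the second step needs a version of Stokes' theorem for Lipschitz functions, or an approximation argument. Akhavan et al. (2022, Appendix A) discuss this point for the $\ell_1$ ball.

Agarwal et al. (2010) use a second surrogate in addition to $\hat\ell_t$. The shortest analyses we know avoid that one, but keep the four steps. These include Shamir (2017), who also obtains the optimal dependence on $d$, and the strongly convex analysis of Yu et al. (2026, Appendix C.5), which follows Shamir's. The logarithmic high probability bound of Ye (2026) uses the same steps. These works obtain the gradient identity by citation.

We show that the identity is unnecessary. A regret bound needs only a lower bound on one coordinate of the mean estimator, the coordinate along the line from the comparator to the current point. Reflecting the random direction turns this coordinate into an average of slopes of chords parallel to that line, and convexity bounds each slope. The first three steps disappear, and the fourth reduces to the Lipschitz condition. The resulting proof of the expected regret bound uses no calculus and no cited lemma.

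The inequality we prove (Lemma 1) can also be deduced from smoothing, so the contribution is its direct proof. Several earlier ideas are related:

- Lin et al. (2022, Theorem 3.1) show that the gradient of the smoothed loss lies in the convex hull of nearby subgradients.
- Using a subgradient at a nearby point, at a small additive cost, is standard (Hiriart-Urruty & Lemaréchal, 1993).
- Saha et al. (2021) use a reflection about the gradient to analyze comparison feedback for smooth functions.
- The textbook proof of the divergence theorem also pairs the ends of parallel chords. Here convexity removes the need to integrate along them or to change variables on the sphere.

The telescoping sum that completes our proof is the usual one (Zinkevich, 2003; Hazan et al., 2007; Bartlett et al., 2008).

**Notation and Assumptions:** Norms are Euclidean, $\mathcal B$ is the closed unit ball, and $\Pi_{\mathcal S}$ is projection onto $\mathcal S$. The assumptions are those of Agarwal et al. (2010). The set $\mathcal K$ is compact and convex, and for some $r,D>0$,

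$$r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B. \tag{1}$$

Every loss $\ell$ satisfies

$$|\ell(x)-\ell(y)|\le G\|x-y\|\qquad\forall x,y\in\mathcal K. \tag{2}$$

A loss is $\sigma$-strongly convex, for $\sigma\ge0$, if each $y\in\mathcal K$ has a subgradient $s$ with

$$\ell(x)\ge\ell(y)+s^\top(x-y)+\frac\sigma2\|x-y\|^2\qquad\forall x\in\mathcal K. \tag{3}$$

Under (1) and (2), this is equivalent to convexity of $\ell-\frac\sigma2\|\cdot\|^2$, and we may take $\|s\|\le G$. (At boundary points, take a limit of subgradients at interior points.) We write $\sigma_{1:t}=\sigma_1+\dots+\sigma_t$, with $\sigma_{1:0}=0$. The expectation $\mathbb E_t$ conditions on everything that precedes the player's random draw in round $t$, including $\ell_t$.

## 2 Gradient descent with two queries, analyzed by reflection

Algorithm 1 is the method of Agarwal et al. (2010). Throughout, we use their parameters $\delta=\frac{\log T}{T}$ and $\xi=\frac\delta r$. As in their paper, the algorithm requires $0<\xi<1$.

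> **Algorithm 1** Two-point gradient descent (Agarwal et al., 2010)
>
> Let $\mathcal S=(1-\xi)\mathcal K$ and $x_1=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> - Draw $u_t$ uniformly from the unit sphere, independently of the past.
> - Query $y_{t,1}=x_t+\delta u_t$ and $y_{t,2}=x_t-\delta u_t$.
> - Form $g_t=\frac{d}{2\delta}\big(\ell_t(y_{t,1})-\ell_t(y_{t,2})\big)u_t$.
> - Move to $x_{t+1}=\Pi_{\mathcal S}(x_t-\eta_tg_t)$.
>
> **end for**

By (1), we have $\mathcal S+\delta\mathcal B\subseteq(1-\xi)\mathcal K+\xi\mathcal K=\mathcal K$, so the losses are defined at every point within $\delta$ of $\mathcal S$. By (2), we have $\|g_t\|\le dG$.

We first show that the mean of the estimator satisfies the subgradient inequality for the loss itself, up to an error of $2G\delta$.

**Lemma 1** *Let $\ell$ satisfy (2) and (3), let $x,z\in\mathcal S$, and let $g=\frac d{2\delta}\big(\ell(x+\delta v)-\ell(x-\delta v)\big)v$ for a uniformly random unit vector $v$. Then*

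$$\mathbb E\,g^\top(x-z)\ \ge\ \ell(x)-\ell(z)+\frac\sigma2\|x-z\|^2-2G\delta .$$

**Proof:** Call the right side $\Delta$. Choose orthonormal coordinates in which $x-z=\rho e_1$ with $\rho\ge0$, and consider the mirror images

$$p^\pm=x+\delta\,(\pm|v_1|,v_2,\dots,v_d).$$

The law of $v$ is unchanged by negating $v$, and also by negating only $v_1$. Using these symmetries in turn,

$$\mathbb E\,g^\top(x-z)=\frac{d\rho}{\delta}\,\mathbb E\big[v_1\,\ell(x+\delta v)\big]=\frac{d\rho}{2\delta}\,\mathbb E\Big[|v_1|\big(\ell(p^+)-\ell(p^-)\big)\Big]. \tag{4}$$

Fix $v$, and let $s$ be the subgradient at $p^-$ given by (3). Apply (3) forwards to $p^+=p^-+2\delta|v_1|e_1$ and backwards to $q=p^--\rho e_1$:

$$\ell(p^+)-\ell(p^-)\ge2\delta|v_1|s_1,\qquad\quad \rho s_1\ge\ell(p^-)-\ell(q)+\frac\sigma2\rho^2\ge\Delta .$$

Here $\|p^--x\|=\|q-z\|=\delta$, which shows that $q\in\mathcal K$ and gives the last inequality by (2). Hence $\rho\big(\ell(p^+)-\ell(p^-)\big)\ge2\delta|v_1|\Delta$ for every $v$, and (4) is at least $d\,\mathbb E[v_1^2]\,\Delta$. This equals $\Delta$, because $v_1^2,\dots,v_d^2$ are identically distributed and sum to one. ∎

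The main theorem now follows as it would with full information.

**Theorem 2 (Agarwal et al., 2010, Theorem 3)** *Assume (1) and (2), and let each $\ell_t$ be $\sigma_t$-strongly convex, with $\sigma_t\ge0$ and $\sigma_1>0$. With $\eta_t=1/\sigma_{1:t}$, Algorithm 1 satisfies, for every $x\in\mathcal K$,*

$$\mathbb E\,R_T(x)\le\frac{d^2G^2}{2}\sum_{t=1}^T\frac1{\sigma_{1:t}}+C_T,\qquad\text{where } C_T=G\log(T)\Big(3+\frac Dr\Big).$$

**Proof:** Let $z=(1-\xi)x\in\mathcal S$ and $\rho_t=\|x_t-z\|$. Both queries are at distance $\delta$ from $x_t$, and $\|z-x\|\le D\delta/r$. By (2) and Lemma 1, the regret of round $t$ is at most

$$\ell_t(x_t)-\ell_t(z)+G\delta\Big(1+\frac Dr\Big)\ \le\ (\mathbb E_tg_t)^\top(x_t-z)-\frac{\sigma_t}2\rho_t^2+\frac{C_T}T .$$

Projecting onto $\mathcal S$ cannot increase the distance to $z$, so

$$\rho_{t+1}^2\le\rho_t^2-2\eta_t\,g_t^\top(x_t-z)+\eta_t^2\|g_t\|^2 .$$

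Set $Z_t=(\mathbb E_tg_t-g_t)^\top(x_t-z)$, so that $\mathbb E_tZ_t=0$. Combining the two inequalities and summing gives, for any positive step sizes and any $\sigma_t\ge0$,

$$R_T(x)\le\sum_{t=1}^T\left(\frac{\rho_t^2-\rho_{t+1}^2}{2\eta_t}-\frac{\sigma_t}2\rho_t^2\right)+\sum_{t=1}^T\frac{\eta_t}2\|g_t\|^2+\sum_{t=1}^TZ_t+C_T . \tag{5}$$

When $\eta_t=1/\sigma_{1:t}$, the terms of the first sum are $\frac12(\sigma_{1:t-1}\rho_t^2-\sigma_{1:t}\rho_{t+1}^2)$, so that sum telescopes to at most zero. Use $\|g_t\|\le dG$ and take expectations. ∎

Inequality (5) holds on every sample path. The proof therefore also covers moduli $\sigma_t$ that are chosen adaptively, with an expectation on the right side of the bound. The other two-point results in Section 2 of Agarwal et al. (2010) follow immediately. We start with their Corollaries 4 and 5.

**Corollary 3** *For convex losses under (1) and (2), the choice $\eta_t=1/\sqrt T$ gives, for every $x\in\mathcal K$,*¹

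$$\mathbb E\,R_T(x)\le\tfrac12(D^2+d^2G^2)\sqrt T+C_T .$$

**Proof:** Take $\sigma_t=0$ in (5). The first sum is at most $\frac12\rho_1^2\sqrt T\le\frac12D^2\sqrt T$, the second is at most $\frac12d^2G^2\sqrt T$, and the third has mean zero. ∎

**Corollary 4** *For $\sigma$-strongly convex losses with $\sigma>0$, under (1) and (2), the choice $\eta_t=1/(\sigma t)$ gives, for every $x\in\mathcal K$,*

$$\mathbb E\,R_T(x)\le\frac{d^2G^2}{2\sigma}(1+\log T)+C_T .$$

**Proof:** Apply Theorem 2 and $\sum_{t\le T}1/t\le1+\log T$. ∎

For a high probability bound we use the Hoeffding–Azuma inequality (Azuma, 1967). It states that martingale differences with $|Z_t|\le b$ satisfy $\sum_{t\le T}Z_t\le b\sqrt{2T\log(1/\gamma)}$ with probability at least $1-\gamma$. This gives Theorem 6 of Agarwal et al. (2010), with both $\sqrt T$ terms halved.

**Theorem 5** *In the setting of Corollary 3, fix $x\in\mathcal K$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$,*

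$$R_T(x)\le\tfrac12(D^2+d^2G^2)\sqrt T+C_T+4dGD\sqrt{2T\log(1/\gamma)} .$$

**Proof:** Bound the first two sums in (5) as in Corollary 3. For the third, apply Hoeffding–Azuma with $|Z_t|\le 2dG\cdot2D$. ∎

¹ *The step size $1/\sqrt T$ is the one used in the proof of their Corollary 4, although its statement reads $1/\sqrt t$. For the latter, (5) and $\rho_t\le2D$ give the bound $(2D^2+d^2G^2)\sqrt T+C_T$.*

## 3 Optimal dependence on the dimension

Section 2 is complete as it stands. Later work replaces $d^2$ by $O(d)$ through a better bound on $\mathbb E\|g\|^2$. Shamir (2017) derives this bound from concentration of measure on the sphere. One can also use the spherical Poincaré inequality (see, e.g., Dorn et al., 2026), which gives a better constant than the one below when $d\ge3$.

For convex losses, reflections again suffice. We view the random direction as a vertex of a randomly rotated cube, and then follow the standard proof of the convex Poincaré inequality (see Boucheron et al., 2013, Chapter 3).

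**Lemma 6** *The estimator of Lemma 1 satisfies $\mathbb E\|g\|^2\le2dG^2$.*

**Proof:** Generate $v$ as $Q\varepsilon/\sqrt d$, where $Q$ is a uniformly random orthogonal matrix and $\varepsilon$ is independent and uniform on $\{-1,1\}^d$. Fix $Q$, let $F(\varepsilon)=\ell(x+\delta Q\varepsilon/\sqrt d)$, and let $\varepsilon^i$ be $\varepsilon$ with its $i$th sign reversed.

Take a subgradient $s$ at $x+\delta v$ with $\|s\|\le G$. By (3), $F(\varepsilon)-F(\varepsilon^i)\le\frac{2\delta}{\sqrt d}|(Q^\top s)_i|$. Writing $a_+=\max(a,0)$, we obtain

$$\sum_{i=1}^d\big(F(\varepsilon)-F(\varepsilon^i)\big)_+^2\le\frac{4\delta^2G^2}d .$$

Expand $F(\varepsilon)=\sum_{A\subseteq\{1,\dots,d\}}c_A\prod_{i\in A}\varepsilon_i$. These monomials are orthonormal, so

$$\mathbb E_\varepsilon\big(F(\varepsilon)-F(-\varepsilon)\big)^2=4\sum_{|A|\text{ odd}}c_A^2\le4\sum_A|A|\,c_A^2=\sum_{i=1}^d\mathbb E_\varepsilon\big(F(\varepsilon)-F(\varepsilon^i)\big)^2 .$$

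Each difference on the right has a symmetric distribution, so its second moment is twice that of its positive part. The right side is therefore at most $8\delta^2G^2/d$. Multiply by $d^2/(4\delta^2)$ and average over $Q$. ∎

**Corollary 7** *Theorem 2 and Corollaries 3 and 4 remain true with $2d$ in place of $d^2$. For convex losses under (1) and (2), the choice $\eta_t=D/(G\sqrt{2dT})$ gives $\mathbb E\,R_T(x)\le DG\sqrt{2dT}+C_T$.*

**Proof:** When taking expectations in (5), use $\mathbb E_t\|g_t\|^2\le2dG^2$. For $\sigma_t=0$ and a constant step size $\eta$, the resulting bound is $D^2/(2\eta)+\eta dG^2T+C_T$. ∎

This recovers the Euclidean $O(\sqrt{dT})$ bound of Shamir (2017), which matches the lower bound of Duchi et al. (2015). It also recovers the $O(d\log T)$ bound recorded by Yu et al. (2026).

## 4 Discussion

The two-point theorem can be proved directly on the losses that the adversary chooses. Lemma 1 uses only two symmetries of the random unit vector and the second moment of one coordinate.

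The mirror depends on the comparator, and this shows where rotational symmetry is needed. Sampling a random coordinate axis gives the same second moments, but fails for nonsmooth losses (compare Khan & Yuan, 2020). For example, take $\ell(y)=\max(y_1,y_2,y_3)$ and $x=0$. The coordinate estimator has mean $(\frac12,\frac12,\frac12)$, which violates the conclusion of Lemma 1 at $z=(a,a,a)$ once $a>4\delta$.

Agarwal et al. (2010) treat coordinate sampling and $d+1$ queries separately, under the additional assumption of Lipschitz gradients. Those arguments do not use a smoothed loss, and we have not revisited them.
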